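# Pass complexity of low-rank monotone linear complementarity problems under bounded memory, with iteration lower bounds for every kernel function

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the monotone linear complementarity problem (LCP) with matrix $M=AA^T$, where $A$ is $n\times d$ and $n$ is much larger than $d$. An interior-point iteration for this problem, with any kernel function, can be carried out in a few passes over the rows of $A$. We bound the number of passes for all randomized methods that store $S\ge d$ bits, when $n$ is at least a fixed power of $S$.

For normalized problems and accuracy $\epsilon\le1/d$, every such method needs $\Omega(\min\{D,D^{1/3}\log^{2/3}(1/\epsilon)\})$ passes, where $D=d/\log S$. No central path or neighborhood is assumed. If the entries have $O(\log n)$ bits and $S$ exceeds a fixed power of $d\log n$, we determine the complexity up to constants in two cases. Exact solution takes $\Theta(d\log n/\log S)$ passes. Accuracy $\epsilon$ takes $\Theta(\epsilon^{-2/3})$ passes, provided that $n$ is polynomial in $S$ and $d$ is at least a large multiple of $\epsilon^{-2}\log S$.

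## 1. Introduction

Given a positive semidefinite matrix $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the monotone LCP asks for $(x,s)$ with

$$(P)\qquad s=Mx+q,\qquad x,s\ge0,\qquad xs=0 .$$

Its theory is treated in [6]. Feasible interior-point methods (IPMs) solve it in $O(\sqrt n\log(n/\epsilon))$ iterations [12]. Much later work has changed the search direction by changing the kernel function, following Peng et al. [17]. In particular, Kheirfam [11] used the kernel $\frac12(t-1)^2$ in the infeasible framework of Roos [18], and obtained the same order of complexity as with the logarithmic kernel. For linear optimization in $d$ variables, Lee and Sidford [14] used variable weights to replace $\sqrt n$ by $\sqrt d$, up to logarithms.

This raises the question of how much any choice of kernel, weights or corrections can achieve. The lower bounds of Todd and Ye [19], Deza et al. [7] and Allamigeon et al. [1] restrict the steps or the trajectory of the method. Kornowski and Shamir [13] and Wu and Fang [21] make no such restriction, but they count matrix-vector products. This does not bound the iterations of an IPM, which forms and factorizes a whole normal matrix each time.

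We use a different feature of the direction in [11]: the kernel acts on each coordinate separately. When $M=AA^T$ with $A\in\mathbb R^{n\times d}$, the coordinates then interact only through a few sums over the rows of $A$. This remains true for any other kernel. We therefore study all methods that read the rows in passes and remember $S$ bits.

Assume the normalization (2) below, $S\ge d$, and $n\ge S^C$ for a suitable absolute constant $C$. We prove the following.

- For $\epsilon\le1/d$, the number of passes is $\Omega(\min\{D,D^{1/3}\log^{2/3}(1/\epsilon)\})$, where $D=d/\log S$. In particular, no method of this kind with memory polynomial in $d$ and $\log n$ has a bound $O(d^{\alpha}\,\mathrm{polylog}(n/\epsilon))$ with $\alpha<1/3$.
- For $d\ge C\epsilon^{-2}\log S$, the number of passes is $\Omega(\epsilon^{-2/3})$.
- For $d\ge7$ and $S\ge d\log n$, exact solution needs $\Omega(d\log n/\log S)$ passes.

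For entries of $O(\log n)$ bits and $S\ge(d\log n)^C$, the third bound is attained. So is the second, when $n$ is polynomial in $S$.

The closest earlier work is that of Assadi et al. [2], which followed Chan and Chen [4]. They adapted Clarkson's algorithm [5] to solve linear programs exactly in $O(dr)$ passes with memory about $n^{1/r}$. They also proved a lower bound in dimension two, by intersecting two monotone curves. Our exact lower bound builds on that idea and shows that the full product $dr$ is necessary.

For approximate solutions we use a chain of nearly orthogonal vectors. Such chains, and the exponent $1/3$, go back to Nemirovski's lower bound for parallel oracles [15]. Here the method reads every constraint, so the chain has to be hidden among other constraints. We do this by pointer chasing [16,22].

The rate $\epsilon^{-2/3}$ is known, up to logarithms, for ball-oracle acceleration [3] and for the matrix game algorithms of Karmarkar, O'Carroll and Sidford (see [13]). We obtain it without logarithms, in the range stated above, by averaging Clarkson's iterates.

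Section 2 describes the model and the algorithm, and Section 3 collects the tools. Section 4 contains the two hard families and the complexity bounds. Section 5 states what remains open.

## 2. The model and the statement of the algorithm

Throughout, $e$ is the all-one vector, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. Let $M=AA^T$, where $A$ has rows $a_1^T,\dots,a_n^T$. With $y=A^Tx$, problem (P) is the optimality system of

$$\min\{\tfrac12\|y\|^2:\ Ay+q\ge0\}.\tag{1}$$

We call the problem *normalized* if

$$\|a_i\|\le1\ \text{ for all } i,\quad\text{and (1) has a solution } y^*\text{ with }\|y^*\|\le1.\tag{2}$$

Equivalently, $M_{ii}\le1$ for all $i$, and (P) has a solution with $(x^*)^TMx^*\le1$.

A vector $x\ge0$ is an *$\epsilon$-solution* if $s=Mx+q$ satisfies $s\ge-\epsilon e$ and $x^Ts\le\epsilon$. A vector $y$ is *$\epsilon$-feasible* if $Ay+q\ge-\epsilon e$. Every $\epsilon$-solution gives an $\epsilon$-feasible vector $y=A^Tx$. So does every iterate of an infeasible IPM whose residual has norm at most $\epsilon$. Our lower bounds concern the easier task of finding an $\epsilon$-feasible vector, so they also apply to linear optimization.

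An *$S$-bit method* reads the rows $(a_i,q_i)$ in order, in $P\ge1$ passes, and keeps a state of $S$ bits. The next state is an arbitrary function of the current state, the current row, its position, the pass number and a random string. The output is a function of the final state and the random string. Computation and randomness are free. A method *solves* a task if it succeeds with probability at least $2/3$ on every normalized input.

To see why IPMs fit this model, let $\phi$ be any kernel function and put $v=\sqrt{xs/\mu}$. The search direction is given by

$$M\Delta x-\Delta s=p,\qquad s\Delta x+x\Delta s=-\mu v\phi'(v),$$

where $p$ is a multiple of the initial residual. With $\Delta y=A^T\Delta x$, this becomes

$$\Big(I+\sum_i\frac{x_i}{s_i}a_ia_i^T\Big)\Delta y=\sum_i\frac{x_ip_i-\mu v_i\phi'(v_i)}{s_i}\,a_i,\qquad \Delta s_i=a_i^T\Delta y-p_i.\tag{3}$$

Suppose that $x^0$ and $s^0$ are multiples of $e$. Store $A^Tx^0$, the earlier vectors $\Delta y$, and the earlier step sizes and parameters. Then $(x_i,s_i)$ can be recomputed whenever row $i$ is read, so one pass assembles (3). A proximity measure or a ratio test takes one more pass.

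The model also allows storing all earlier normal matrices, solving with any number of right-hand sides, and using weights computed from a row and the stored data. The stored numbers must have finite precision.

We now state the algorithm for the upper bounds. Its loop is Clarkson's reweighting scheme [5], with a large weight factor as in [2]. We keep all sampled rows, so that the relaxations are nested.

**Algorithm 1: Reweighting and averaging**

> **Input:** integers $r,T\ge1$.
>
> **begin**
>
> $\lambda:=\lceil(9n)^{1/r}\rceil$; $\ m:=\lambda dT$; $\ J:=\emptyset$;
>
> **for** $t=1,\dots,T$ **do**
>
> 1. Give row $i$ the weight $\lambda^{k_i}$, where $k_i$ is the number of vectors among $y^1,\dots,y^{t-1}$ that violate it.
> 2. Draw $m$ rows independently, with probabilities proportional to the weights, and add them to $J$.
> 3. Solve (1) with only the rows in $J$. Let $y^t$ be the solution and $x^t$ a multiplier vector, extended by zeros.
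>
> **end**
>
> *Exact version* ($T=dr$): return the last multiplier vector.
>
> *Averaged version* ($T=2rN$): split the iterations into $2N$ groups of $r$ consecutive ones. Select the $N$ groups within which $\|y^t\|^2$ grows least. Return the average of $x^t$ over these groups.

Each iteration takes one pass. Indeed, the weights can be recomputed from the stored data. Each draw is made by replacing its current candidate with row $i$, with probability equal to the weight of row $i$ divided by the total weight read so far. If the entries have $B$ bits, the memory used is

$$O\big(n^{1/r}dT^2(dB+\log n)\big).\tag{4}$$

## 3. Technical results

The first lemma combines Clarkson's argument [5] with the sampling lemma of [9].

**Lemma 1.** *Suppose that (1) is feasible. With probability at least $2/3$, every row is violated by fewer than $r$ of the vectors $y^1,\dots,y^T$.*

*Proof.* By the optimality conditions and Carathéodory's theorem, the solution of any feasible problem of the form (1) is already determined by at most $d$ of its rows.

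Fix the history before iteration $t$, and imagine making $m+1$ draws. At most $d$ of them have the property that deleting that draw changes the solution. By symmetry, the last draw is violated by the solution computed without it with probability at most $d/(m+1)$. Hence the expected fraction of the weight that is violated by $y^t$ is at most $d/(m+1)$.

The expected total weight after $T$ iterations is therefore at most $n(1+1/T)^T<3n$. By Markov's inequality, with probability at least $2/3$ the total weight is less than $9n\le\lambda^r$. In that case no row has been violated $r$ times. ∎

For the lower bounds, fix integers $1\le K\le S$ and put

$$b=1000S^4,\qquad \mathbb Z_b=\{0,\dots,b-1\}.$$

Let $f_1,\dots,f_K$ be independent, uniformly random functions from finite sets to $\mathbb Z_b$. A *pointer sequence* is a sequence

$$u_j=f_j(w_j),\qquad j=1,\dots,K,$$

where $w_1$ is fixed, and each later $w_j$ is a prescribed function of $u_1,\dots,u_{j-1}$ that is injective in $u_{j-1}$. Two players hold the functions. Alice knows those with odd index, and Bob those with even index.

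The next lemma is a variant of the bound of Nisan and Wigderson [16]. Its proof follows the information-theoretic approach used there and in [22].

**Lemma 2.** *Suppose that the players share a random string and exchange $K$ messages of $S$ bits, alternately and beginning with Bob. Any guess based on the messages and the random string equals the parity of $u_K$ with probability at most $0.6$.*

*Proof.* We may fix the random string. Let $Z_j$ consist of the first $j$ messages and $u_1,\dots,u_{j-1}$. Each condition defining an event $Z_j=z$ concerns the functions of only one player. Hence the two players' functions are independent given $Z_j$.

Let $\tau_j$ be the expected total variation distance between the law of $u_j$ given $Z_j$ and the uniform law. Since Bob sends the first message and Alice holds $f_1$, we have $\tau_1=0$.

Fix $Z_j=z$. For $k\in\mathbb Z_b$, let $t_k$ be the total variation distance from uniform of the conditional law of

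$$f_{j+1}\big(w_{j+1}(u_1,\dots,u_{j-1},k)\big).$$

These are $b$ distinct entries of the table of $f_{j+1}$. The conditional law of all the tables has relative entropy $\log(1/\Pr[Z_j=z])$ with respect to the uniform law. Relative entropy with respect to a product law is superadditive, so Pinsker's inequality gives

$$2\sum_kt_k^2\le\log\frac1{\Pr[Z_j=z]}.$$

The expectation of the right-hand side is the entropy of $Z_j$, which is at most $K(S+\log b)\le8S^2$. By Jensen's inequality,

$$\mathbb E\,\frac1b\sum_kt_k\le\frac{2S}{\sqrt b}.$$

Given $Z_j$, both $u_j$ and message $j+1$ are determined by the player who holds $f_j$. Conditioning on them does not change the law of $f_{j+1}$. Since $0\le t_k\le1$, it follows that

$$\tau_{j+1}=\mathbb E\,t_{u_j}\le\tau_j+\frac{2S}{\sqrt b}.$$

Thus $\tau_K\le2S^2/\sqrt b<0.1$. The guess is a function of $Z_K$ and $b$ is even, so the claim follows. ∎

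**Lemma 3.** *Let $\epsilon\ge0$. Suppose that each player constructs at most $n/2$ rows with $\|a_i\|\le1$, using only that player's functions and a shared random string. Suppose also that, for every choice of the functions:*

1. *if $u_K$ is odd, the combined system has no $\epsilon$-feasible vector;*
2. *if $u_K$ is even, it has a solution in the unit ball with probability at least $0.9$.*

*Then every $S$-bit method that finds $\epsilon$-feasible vectors makes at least $K/4$ passes.*

*Proof.* Each player adds zero rows to reach a fixed number of rows, with $n$ in total. Place Bob's rows first. The players simulate $P$ passes with $2P$ messages by handing over the state. Both then know the output $y$.

In two further messages they report whether $y$ is $\epsilon$-feasible for their own rows. They guess "even" exactly when both reports are positive. Since $u_K$ is uniform, the guess is correct with probability at least

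$$\tfrac12+\tfrac12\cdot0.9\cdot\tfrac23=0.8.$$

By Lemma 2, $K<2P+2\le4P$. ∎

We also need a standard fact about random matrices.

**Lemma 4.** (See [20], Theorem 5.39.) *There is an absolute constant $C_0$ with the following property. If $d\ge C_0K$, a $d\times K$ matrix with independent uniform entries $\pm d^{-1/2}$ has smallest singular value at least $1/2$ with probability at least $0.95$.*

## 4. Analysis

### 4.1. Effect of the averaging step

The averaged version gains twice. Neighboring iterates are close, so each violation is small. Each row is violated rarely, so averaging makes the violation smaller still.

**Theorem 5.** *Let the problem be normalized, and let $0<\epsilon\le1$. Each of the following holds with probability at least $2/3$.*

1. *The averaged version of Algorithm 1, with $N=\lceil\epsilon^{-2/3}\rceil$, returns an $\epsilon$-solution in $2r\lceil\epsilon^{-2/3}\rceil$ passes.*
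2. *The exact version returns a solution of (P) in $dr$ passes.*

Part 2 is the known bound of [2,5], included for comparison.

*Proof.* Assume that the event of Lemma 1 occurs. The vectors $y^t$ are the projections of the origin onto a decreasing sequence of convex sets, all containing $y^*$. Hence $\|y^t\|\le\|y^*\|\le1$, and

$$\|y^t-y^{t'}\|^2\le\|y^t\|^2-\|y^{t'}\|^2\qquad(t'\le t).\tag{5}$$

The growths of $\|y^t\|^2$ within the $2N$ groups sum to at most one. Each selected group therefore has growth at most $1/N$. By (5), its iterates lie within distance $N^{-1/2}$ of each other.

Fix a row $i$. Every group contains an iterate that satisfies this row. Since $\|a_i\|\le1$, every selected iterate has

$$a_i^Ty^t+q_i\ge-N^{-1/2}.$$

The left-hand side is negative for fewer than $r$ of the $rN$ selected iterates. Thus the average $\bar x$ satisfies

$$(M\bar x+q)_i\ge-N^{-3/2}\ge-\epsilon.$$

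Moreover $\bar x\ge0$. The convex function $x^T(Mx+q)$ vanishes at every $x^t$, so it is nonpositive at $\bar x$. This proves part 1.

For part 2, choose at most $d$ rows that determine $y^*$. An iterate satisfying these rows equals $y^*$, because its norm is at most $\|y^*\|$. At most $d(r-1)$ iterates violate one of them. Hence some iterate equals $y^*$, and so do all later ones. Their multiplier vectors solve (P). ∎

### 4.2. Lower bound for approximate solutions

We encode the pointer sequence as a chain of inequalities along which a large value is forced to travel. The inequalities off the true path have the same form, but the solution satisfies them because of near-orthogonality.

**Lemma 6.** *There are absolute constants $C_1,C_2$ with the following property. Let $h,K\ge2$ be integers, and suppose that*

$$S\ge d\ge C_1h^2K\log S,\qquad n\ge S^{C_2},\qquad \epsilon\le\frac{\exp(-K/h)}{27h\sqrt K}.$$

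*Then every $S$-bit method that finds $\epsilon$-feasible vectors makes at least $K/4$ passes, even for rational entries of $O(\log d)$ bits.*

*Proof.* We may assume that $d$ is a perfect square, by leaving some coordinates unused and enlarging $C_1$.

*The construction.* For $1\le j<K$, define a map of $\mathbb Z_b^2$ by

$$\pi_j(\alpha,\beta)=(\beta,\ \alpha+f_j(\beta)\bmod b).$$

This is a permutation for every choice of $f_j$. Define the path

$$\nu_0=(0,0),\qquad \nu_j=(\alpha_j,\beta_j)=\pi_j(\nu_{j-1}).$$

Put $u_j=f_j(\beta_{j-1})$ for $1\le j\le K$. Since $\beta_j=\alpha_{j-1}+u_j\bmod b$ is injective in $u_j$, this is a pointer sequence.

For $0\le j<K$ and $\nu\in\mathbb Z_b^2$, use the shared random string to choose independent uniform vectors $g_{j,\nu}\in\{\pm d^{-1/2}\}^d$. Write $z_{j,\nu}=g_{j,\nu}^Ty$ and $\rho=1+1/h$. Consider the system

$$
\begin{aligned}
|z_{0,\nu_0}-h-1|&\le1,\\
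|z_{j,\pi_j(\nu)}-\rho z_{j-1,\nu}|&\le1 &&\text{for }1\le j<K,\ \nu\in\mathbb Z_b^2,\\
|z_{K-1,(\alpha,\beta)}|&\le1 &&\text{whenever } f_K(\beta)\text{ is odd.}
\end{aligned}\tag{6}
$$

Each constraint depends on at most one function, and we give it to a player who can construct it. There are at most $4Kb^2$ one-sided inequalities. This is at most $n/2$ when $C_2$ is large enough.

*The case of odd $u_K$.* Put $\eta=\frac13\exp(-K/h)$. Suppose that $y$ satisfies (6) with all right-hand sides increased to $1+\eta$. Let $\delta_j=h-z_{j,\nu_j}$. Since $\rho h=h+1$, the constraints along the path give

$$\delta_0\le\eta,\qquad \delta_j\le\rho\delta_{j-1}+\eta.$$

Consequently,

$$\delta_{K-1}\le\eta h(\rho^K-1)\le\frac h3-\eta h.$$

Hence $z_{K-1,\nu_{K-1}}\ge 2h/3+\eta h>1+\eta$. This contradicts the last line of (6), so no such $y$ exists.

*The case of even $u_K$.* Let $V$ have the $K$ columns $g_{j,\nu_j}$. By Lemma 4, with probability at least $0.95$ its smallest singular value is at least $1/2$. In that event put

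$$y=hV(V^TV)^{-1}e.$$

Then $z_{j,\nu_j}=h$ for all $j$, and $\|y\|\le2h\sqrt K$.

Every vector $g_{j,\nu}$ off the path is independent of $y$. Hoeffding's inequality gives

$$\Pr\big[\,|z_{j,\nu}|>\tfrac13\,\big]\le2\exp\Big(-\frac{d}{72h^2K}\Big).$$

There are at most $Kb^2\le10^6S^9$ such vectors. If $C_1$ is large enough, then with conditional probability at least $0.95$ all of them satisfy $|z_{j,\nu}|\le1/3$.

Now $y$ satisfies (6). The first constraint and the constraints along the path hold with equality. Since $\pi_j$ is a permutation, every other constraint in the second line has both ends off the path, so its left-hand side is at most $(1+\rho)/3<1$. The last line does not involve the path, because $u_K$ is even.

*Normalization.* Put $R=\lceil2h\sqrt K\rceil\le3h\sqrt K$. Substitute $y=Ry'$ and divide each inequality by $3R$. The rows then have norm at most one. In the even case there is a solution in the unit ball with probability at least $0.9$. In the odd case there is no $\epsilon$-feasible vector, because $3R\epsilon\le\eta$. Lemma 3 completes the proof. ∎

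### 4.3. Lower bound for exact solutions

We now encode many pointers using five variables, and join such blocks in sequence. As in [2], one player holds an increasing set in the plane and the other a decreasing set. We make both sets convex by adjoining the product of the two coordinates, as in Fitzpatrick's representation of monotone operators [8]. A point on a parabola carries the result from one block to the next.

**Lemma 7.** *Let $d\ge7$, let $r\ge2$ be even, and put $G=\lfloor(d-2)/5\rfloor$. Suppose that $rG\le S$ and $n\ge b^{8(r+1)}$. Then every $S$-bit method that finds exactly feasible vectors makes at least $rG/4$ passes, even for rational entries of $O(\log n)$ bits.*

*Proof.* Put $K=rG$ and $u_0=0$. For $1\le\ell\le G$ and $1\le j\le r$, define

$$u_{(\ell-1)r+j}=f_{(\ell-1)r+j}\big(u_{(\ell-1)r},\,u_{(\ell-1)r+1},\dots,u_{(\ell-1)r+j-1}\big).$$

This is a pointer sequence.

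*The construction.* Fix a block $\ell$, and consider tuples $(k,c_1,\dots,c_r)\in\mathbb Z_b^{r+1}$. Such a tuple is *admissible for Alice* if

$$c_j=f_{(\ell-1)r+j}(k,c_1,\dots,c_{j-1})$$

for all odd $j$. It is *admissible for Bob* if this holds for all even $j$. For each $k$, exactly one tuple is admissible for both. Put

$$\xi=\sum_{j=1}^rc_jb^{r-j},\qquad \zeta=\sum_{j=1}^r(-1)^jc_jb^{r-j}.$$

Take two distinct tuples that are admissible for Alice and have the same $k$. They first differ at an even index $j$. The later digits change each sum by less than $b^{r-j}$, so

$$(\xi-\xi')(\zeta-\zeta')>0.\tag{7}$$

For two such tuples of Bob, the first difference is at an odd index, and the inequality is reversed.

Map each tuple to the point

$$(k,\ k^2,\ \xi,\ \zeta,\ \xi\zeta,\ c_r,\ c_r^2)\in\mathbb R^7.$$

Let $\mathcal A_\ell$ and $\mathcal B_\ell$ be the convex hulls of the points of Alice's and Bob's admissible tuples. In $\mathcal B_G$ only, omit the tuples with odd $c_r$. Introduce variables $p_0,\dots,p_G\in\mathbb R^2$ and $t_1,\dots,t_G\in\mathbb R^3$, and impose

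$$p_0=0,\qquad (p_{\ell-1},t_\ell,p_\ell)\in\mathcal A_\ell\cap\mathcal B_\ell\quad(1\le\ell\le G).\tag{8}$$

This uses $2+5G\le d$ variables.

*Solutions of (8).* If $u_K$ is even, the pointer sequence gives a solution. Conversely, consider any solution. Assume inductively that $p_{\ell-1}=(k,k^2)$ with $k=u_{(\ell-1)r}$. Since the square is strictly convex, every convex combination representing $(p_{\ell-1},t_\ell,p_\ell)$ uses only tuples with first entry $k$.

Write $t_\ell=(\bar\xi,\bar\zeta,\omega)$. For any such combination, with coefficients $\gamma_i$,

$$\omega-\bar\xi\bar\zeta=\frac12\sum_{i,i'}\gamma_i\gamma_{i'}(\xi_i-\xi_{i'})(\zeta_i-\zeta_{i'}).$$

By (7), the right-hand side is nonnegative for Alice's representation and nonpositive for Bob's. It is therefore zero. Since (7) is strict, each representation consists of a single tuple.

These two tuples have the same $k$ and $\xi$, so they coincide. The common tuple is admissible for both players, and hence $p_\ell=(u_{\ell r},u_{\ell r}^2)$. This completes the induction. In the last block it shows that $u_K$ is even.

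*Size and normalization.* Each polytope has at most $Q=b^{r+1}$ vertices in $\mathbb R^7$. A facet is determined by at most seven vertices, and the affine hull needs at most seven equations. Thus $Q^7+14$ inequalities suffice; an empty polytope is represented by one contradictory inequality. Since $Q\ge100G$, each player has at most $Q^8/2\le n/2$ rows.

By Cramer's rule, the coefficients can be taken to be integers of $O(r\log b)=O(\log n)$ bits. The solution, when it exists, has norm at most $n^2$. Scaling the variables and rows gives the normalization (2), with entries of $O(\log n)$ bits. Lemma 3, applied with $\epsilon=0$, finishes the proof. ∎

### 4.4. Complexity analysis

**Theorem 8.** *There are absolute constants $c,C>0$ with the following property. Let $S\ge d\ge7$ and $n\ge S^C$. Suppose that a randomized $S$-bit method finds $\epsilon$-feasible vectors in $P$ passes, for normalized problems with entries of $O(\log n)$ bits.*

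1. *If $0<\epsilon\le1/d$, then, with $D=d/\log S$,*
$$P\ge c\min\big\{D,\ D^{1/3}\log^{2/3}(1/\epsilon)\big\}.$$
2. *If $0<\epsilon\le1$ and $d\ge C\epsilon^{-2}\log S$, then $P\ge c\,\epsilon^{-2/3}$.*
3. *If $\epsilon=0$ and $S\ge d\log n$, then $P\ge c\,d\log n/\log S$.*

*Suppose in addition that $S\ge(d\log n)^C$. Then Algorithm 1 attains the bound in part 3, up to a constant factor. It also attains the bound in part 2 when $n\le S^{C'}$, up to a factor depending only on $C'$.*

*Proof.* In parts 1 and 2 we choose $h$ and $K$ for Lemma 6. If the choice gives $K<2$, the assertion follows from $P\ge1$.

For part 1, put $L=\log(1/\epsilon)$ and $E=d/(C_1\log S)$. Enlarge $C_1$ so that $27\sqrt E\le\sqrt d$. If $L\le E/4$, take

$$h=\big\lfloor(2E/L)^{1/3}\big\rfloor,\qquad K=\lfloor hL/2\rfloor.$$

Otherwise take $h=2$ and $K=\lfloor E/4\rfloor$. In both cases,

$$h\ge2,\qquad h^2K\le E,\qquad K/h\le L/2,\qquad 27h\sqrt K\le\sqrt d\le\epsilon^{-1/2}.$$

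Lemma 6 therefore applies, and $K$ has order $\min\{E,(EL^2)^{1/3}\}$.

For part 2, take $h=K=\lfloor(81\epsilon)^{-2/3}\rfloor$. Then $h^2K\le\epsilon^{-2}$ and $\epsilon\le1/(81K^{3/2})$, so Lemma 6 applies again.

For part 3, let $r$ be the largest even integer with $b^{8(r+1)}\le n$. If $C$ is large enough, then $r\ge2$, and $r$ has order $\log n/\log S$. Also $rG\le d\log n\le S$. Lemma 7 gives the bound.

For the upper bounds, use Theorem 5 with $r=\lceil2\log n/\log S\rceil$, so that $n^{1/r}\le\sqrt S$. In both cases $T=O(dr)$. The memory (4) is then at most $S$ when $C$ is large enough. ∎

We now return to interior-point iterations.

**Corollary 9.** *Fix an integer $a\ge1$. Consider a randomized method that makes at most $a$ passes per iteration, and stores at most $(dt\log n\log(1/\epsilon))^a$ bits during its first $t$ iterations. There are $a',c'>0$, depending only on $a$, such that the following holds. For all sufficiently large $d$, for $n=d^{a'}$, and for*

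$$\log d\le\log(1/\epsilon)\le d/\log d,$$

*the method needs at least*

$$c'\Big(\frac d{\log d}\Big)^{1/3}\log^{2/3}\frac1\epsilon$$

*iterations to find $\epsilon$-feasible vectors for normalized problems. This applies in particular to IPMs based on (3), with any kernel function, whose step rule and precision respect these limits.*

*Proof.* The asserted bound is at most $c'd$, so we may assume that the method makes at most $d$ iterations. Take $S=d^{4a}$ and $a'=4a\lceil C\rceil$. For large $d$ the method stores at most $S$ bits, and part 1 of Theorem 8 applies. ∎

The same hard family gives a lower bound for Chebyshev regression.

**Corollary 10.** *Let $S\ge d\ge7$ and $n\ge S^C$. Every randomized $S$-bit method that, for arbitrary data $(A,q)$, returns with probability at least $2/3$ a vector minimizing $\|Ay+q\|_\infty$ within a factor $1.1$ makes $\Omega((d/\log S)^{1/3})$ passes.*

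*Proof.* Use (6) with $h=K=\lfloor E^{1/3}\rfloor$, where $E$ is as above. Then $\eta>0.12$. If $u_K$ is even, the optimal largest residual is at most $1$ with probability at least $0.9$. If $u_K$ is odd, it exceeds $1.12$. The players can distinguish these cases by checking the returned vector, as in Lemma 3. ∎

Up to logarithms, this matches the number of linear systems used for that problem by Jambulapati, Liu and Sidford [10].

## 5. Conclusion

For low-rank monotone LCPs with far more rows than can be stored, no kernel function, weighting or correction scheme in our model removes the polynomial dependence on the rank. Under the conditions of Theorem 8, the numbers of passes are $\Theta(\epsilon^{-2/3})$ for approximate solution in high dimension and $\Theta(d\log n/\log S)$ for exact solution.

Two limitations remain. First, our bounds say nothing about problems whose whole input fits in memory. Second, part 1 of Theorem 8 is not known to be tight in general. When $1/\epsilon$ is polynomial in $d$, it gives the exponent $1/3$, while the iteration bound of [14] has the exponent $1/2$. We have not closed this gap.
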